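# How Many Helps from a Genie Is a List Worth? List Decoding of Polar Codes on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary erasure channel, successive cancellation list decoding with list size $L=2^k$ does at least as well as successive cancellation decoding with $k$ helps from a genie. We determine how much better it does, for polar codes of block length $N$ designed for the channel in use. Let the information bits be those with Bhattacharyya parameter at most $\delta$, where $\delta$ is polynomially small in $N$, and let $C-R$ be the resulting gap to capacity. For every fixed $L=2^k$, the list overflows with probability $\min\{1,N(C-R)\delta^{2-1/L}\}$, up to a factor $N^{o(1)}$. Consequently, at the largest rate at which such a list, with $L\ge2$, meets a fixed error probability, the genie-aided decoder needs $(N(C-R))^{(L-1)/(2L-1)+o(1)}$ helps. For $L=2$, this is about $N^{0.24}$. The exponent $2-1/L$ becomes $2^r$ when $(\log\log N)^{r-1}\ll\log L\ll(\log\log N)^r$ for an integer $r\geq1$. In the same setting, the MAP error probability is at most $\delta N^{o(1)}$, and a suitable list size $N^{o(1)}$ reduces the gap to capacity by an unbounded factor. No scaling assumption is used.

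## I. Introduction

***Scaling of Polar Codes.*** Polar codes achieve capacity under successive cancellation (SC) decoding [1], but they approach it slowly. At a fixed error probability, the gap $C-R$ between capacity and rate decays roughly as $N^{-1/\mu}$, where $\mu$ is the scaling exponent. For the binary erasure channel (BEC), a scaling assumption leads to $\mu\approx3.627$ [2], and the bounds $3.579$ and $3.639$ are proved in [3] and [4]. In practice, the performance is improved by the successive cancellation list (SCL) decoder of Tal and Vardy [5], which follows up to $L$ decoding paths.

***Lists and Genies.*** Mondelli, Hassani, and Urbanke [6] studied the effect of a list on the scaling exponent. As a tractable substitute for SCL decoding with $L=2^k$ on the BEC, they considered an SC decoder that may ask a genie for $k$ erased information bits. Their *Divide and Intersect* bound shows that, for long codes and error probabilities of constant order, one more help can at best square the error probability, up to a constant. Hence, if a scaling law holds, finitely many helps do not change its exponent. They obtained a similar result for MAP list decoding.

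They also pointed out the difference between the two decoders. A frozen bit can eliminate wrong paths and free up room in the list, whereas a help from the genie is spent for good. They regarded this difference as slight. We ask how large it is: *how many helps does the genie have to give in order to match a list of size $L$?*

To answer, one has to know how quickly frozen bits eliminate wrong paths. Coşkun and Pfister [7] bound the mean logarithm of the list size, and they model the eliminations by an approximate Markov chain. Wang *et al.* [8] develop a framework for predicting finite-length performance. For SC decoding, Bastani Parizi and Telatar [9] show that the union bound is tight, by studying the correlations between synthetic channels. To our knowledge, the order of the SCL error probability close to capacity has not been determined for any $L\ge2$.

***Contribution of the Present Work.*** We determine this order, up to a factor $N^{o(1)}$, for polar codes on the BEC whose largest unfrozen Bhattacharyya parameter is polynomially small. The result covers all fixed list sizes and a range of growing ones. It implies that a list of size two is already worth polynomially many helps, and that the Divide and Intersect bound does not extend to SCL decoding.

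The upper bound has two main ingredients. The first is a hypercontractive inequality for one polarization step, which limits how often several nearby bits are erased together. The second shows that, in any part of the polarization tree, all but $N^{o(1)}$ of the bits are resolved with overwhelming probability by the end of that part. The lower bound comes from short Reed–Muller codes inside the polar code.

The same method bounds the MAP error probability by the *largest* unfrozen Bhattacharyya parameter, instead of their sum, up to a factor $N^{o(1)}$. It also shows that slowly growing lists reduce the gap to capacity by more than any constant factor.

***Organization.*** The main results are in Section II. Sections III and IV prove the upper and the lower bounds. Section V treats MAP decoding and the gap to capacity, and Section VI concludes. Four lemmas are proved in the Appendix.

## II. Main Results for SCL Decoding

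Fix a ${\rm BEC}(\varepsilon)$ with $\varepsilon\in(0,1)$, and let $C=1-\varepsilon$ and $N=2^n$. Asymptotic statements refer to $n\to\infty$, and $\log$ has base 2. For binary words $v$, define
$$z_\emptyset=\varepsilon,\qquad z_{v0}=1-(1-z_v)^2,\qquad z_{v1}=z_v^2 .$$
The words $i$ of length $n$ index the synthetic channels. They are decoded in lexicographic order, and $z_i$ is the erasure probability of channel $i$.

The polar code of rate $R$ carries information on the $NR$ indices with smallest $z_i$, with ties broken in a fixed order. We write $R(\delta)$ for the rate of the code with information set $\{i:z_i\le\delta\}$. Set
$$M_j=\sum_{|v|=j}z_v(1-z_v),\qquad M=M_n .$$
Thus, $M$ measures the number of unpolarized channels.

We use the error conventions of [6]:

- $P_e^{\rm SCL}(N,R,\varepsilon,L)$ is the probability that more than $L$ paths are alive at some stage of SCL decoding. The case $L=1$ is SC decoding.
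- $P_e^{\rm SC}(N,R,\varepsilon,H)$ is the probability that the SC decoder needs more than $H$ helps, i.e., that more than $H$ information channels erase.
- $P_e^{\rm MAP}(N,R,\varepsilon,L)$ is the probability that more than $L$ codewords agree with the channel output.

The number of paths is always a power of two, so we take $L=2^k$.

### A. Error Probability

**Definition 1 (Polynomial threshold).** A sequence $\delta=\delta(N)$ is a *polynomial threshold* if $N^{-a_2}\le\delta\le N^{-a_1}$ for some constants $0<a_1\le a_2$ and all large $N$.

**Definition 2 (List exponent).** The list size $L=2^k$ *has exponent* $\kappa$ in the following two cases:

(a) $k\ge0$ is fixed, and $\kappa=2-1/L$;

(b) for a fixed integer $r\ge1$, we have $k/(\log n)^{r-1}\to\infty$ and $k/(\log n)^r\to0$, and $\kappa=2^r$.

**Theorem 1 (Error probability - SCL decoding).** Let $\delta$ be a polynomial threshold, let $R=R(\delta)$, and let $L$ have exponent $\kappa$. Then $N(C-R)=MN^{o(1)}$, and
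$$P_e^{\rm SCL}(N,R,\varepsilon,L)=N^{o(1)}\min\{1,\,M\delta^{\kappa}\}.\tag{1}$$
If $M\delta^\kappa\ge N^\eta$ for a fixed $\eta>0$, then this probability tends to 1.

For example, take $\delta=1/M$. The SC error probability is then $N^{-o(1)}$, while a list of size two overflows with probability $M^{-1/2+o(1)}$. This is smaller than any fixed power of the SC error probability.

### B. Exchange Rate Between List and Genie

Fix $P_e\in(0,1)$, and let $R_L$ be the largest rate such that $P_e^{\rm SCL}(N,R_L,\varepsilon,L)\le P_e$.

**Theorem 2 (Exchange rate).** Let $L\ge2$ have exponent $\kappa$. Then $N(C-R_L)=MN^{o(1)}$ and, for every fixed $\eta>0$,
$$P_e^{\rm SC}(N,R_L,\varepsilon,H)\longrightarrow\begin{cases}1&\text{if }H\le M^{1-1/\kappa-\eta},\\ 0&\text{if }H\ge M^{1-1/\kappa+\eta}.\end{cases}$$
For fixed $L$, we have $1-1/\kappa=(L-1)/(2L-1)$.

Lists of sizes 2, 4, and 8 are therefore worth about $M^{1/3}$, $M^{3/7}$, and $M^{7/15}$ helps. The bounds of [3], [4] give $N^{0.72}\le M\le N^{0.73}$ for large $N$. The proofs do not use these numerical values.

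## III. Proof of the Upper Bound

### A. Lists on the Polarization Tree

The words of length at most $n$ are the *nodes* of a binary tree, with the root $\emptyset$ at the top and the synthetic channels as *leaves*. A node $v$ has *height* $h=n-|v|$, and its *coordinates* are the words of length $h$.

For a binary vector $e$ on these coordinates, set
$$e^0(p)=e(0p)+e(1p),\qquad e^1(p)=e(1p).$$
Iterating defines the *image* $e^w$ of $e$ at the node $vw$. The bijection $e\mapsto(e^w)_{|w|=h}$ is the polar transform. Let $\mathcal C_v$ be the code of all $e$ whose images vanish at the frozen leaves below $v$. In particular, $\mathcal C_\emptyset$ is the polar code.

Let $E_\emptyset$ be the set of erased positions. Put $p\in E_{v0}$ if at least one of $0p,1p$ lies in $E_v$, and put $p\in E_{v1}$ if both do. Each coordinate of $v$ then lies in $E_v$ independently with probability $z_v$. A leaf $i$ is *erased* if $E_i$ is nonempty. Define
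$$U_v=\{e\in\mathcal C_v:\operatorname{supp}e\subseteq E_v\},\qquad \nu_v=\dim U_v .$$
The *leading leaf* of a nonzero vector is the first leaf at which its image is nonzero. Let ${\rm Lead}(v)$ be the set of leading leaves of the nonzero vectors of $U_v$. By Gaussian elimination, $|{\rm Lead}(v)|=\nu_v$.

**Lemma 1 (Lists and subcodes).**

(i) If $e\in U_v$ has leading leaf $i$, then its image at each node $y$ on the path from $v$ to $i$ lies in $U_y$ and has leading leaf $i$. In particular, $i$ is an erased information leaf.

(ii) If $\nu_v>k$ for some $v$, then the list of size $2^k$ overflows.

(iii) If this list overflows, then there is an erased information leaf $i$ with $\sum_v\nu_v>k$. The sum runs over $i$ and the left siblings of the nodes on the path from the root to $i$.

*Proof.* Let $V_v$ be the space of all vectors supported in $E_v$. The map $e\mapsto e^0$ sends $V_v$ onto $V_{v0}$, and $e\mapsto e^1$ sends its kernel onto $V_{v1}$. This gives (i). It also shows that the vectors of $V_\emptyset$ whose images vanish at all leaves preceding $v$ are mapped onto $V_v$.

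By linearity, assume that the zero codeword is sent. The paths alive after leaf $i$ form the space
$$\{(e^j)_{j\le i}:e\in V_\emptyset,\ e^j=0\text{ for all frozen leaves }j\le i\},\tag{2}$$
see also [7]. After the last leaf of $v$, the paths that vanish before $v$ form a copy of $U_v$. This gives (ii).

The list grows only at erased information leaves, so the first overflow happens at such a leaf $i$. The nodes in (iii) partition the leaves $j\le i$. A path that vanishes before one of these nodes $v$ restricts on $v$ to the transform of an element of $U_v$. Hence, the dimension of (2) is at most $\sum_v\nu_v$. ∎

Note from (2) that $P_e^{\rm SCL}$ is nondecreasing in the rate.

### B. Counting Step: Special Leaves

Fix constants $A\ge1$ and $\tau\in(0,1/4]$.

- A node $u$ is *central* if $\tau\le z_u\le1-\tau$.
- A step from $u$ to $u0$ is *useful* if $u$ is central.
- A leaf $i$ is *relevant* if $N^{-A}\le z_i\le1/2$.
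- A relevant leaf $i$ below $v$ is *$v$-special* if the path from $v$ to $i$ has fewer than $\tau n$ useful steps.

Also, let $G_j(\delta)=2^jC-|\{v:|v|=j,\ z_v\le\delta\}|$, so that $G_n(\delta)=N(C-R(\delta))$.

**Lemma 2 (Counting).** There is a constant $c=c(\varepsilon)$ such that the following hold.

(i) For all $j,l\ge0$, we have $\frac32M_j\le M_{j+1}\le2M_j$ and $M_{j+l}\le c\,3^{l/2}M_j$. For large $j$, at least $M_j/c$ words of length $j$ have $z_v\in[1/4,3/4]$.

(ii) If $\delta\le1/c$, then $M_j/2\le G_j(\delta)\le M_j/\delta$.

(iii) For each $v$, there are at most $N^\theta$ $v$-special leaves, where $\theta=\theta(A,\tau)\to0$ as $\tau\to0$.

(iv) There are at most $MN^{o(1)}$ relevant leaves. Moreover, $G_n(\delta)=MN^{o(1)}$ for every polynomial threshold.

The proof is in Appendix A. By (i), $N^{0.58}\le M\le N$ for large $N$. Part (iv) is the first assertion of Theorem 1.

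### C. Intersect Step: Correlation Inequalities

In [6], the FKG inequality bounds the probability of simultaneous erasures from below. Here we need upper bounds. Define
$$s(z)=\frac{\ln(2(1-z))}{2\ln((1-z)/z)},\qquad s(1/2)=1/4 .$$
This function is continuous. It satisfies $0<s(z)<1/2$ and $s(z)+s(1-z)=1/2$, and it tends to 0 as $z\to0$.

**Lemma 3 (One polarization step).** Let the events $\mathcal A$ and $\mathcal B$ be determined by $E_{u0}$ and $E_{u1}$, respectively, and let $s=s(z_u)$. Then,
$$\mathbb P(\mathcal A\cap\mathcal B)\le\mathbb P(\mathcal A)^{1-s}\,\mathbb P(\mathcal B)^{1/2+s}.\tag{3}$$

Inequalities of this type go back to Ahlswede and Gács [10]. What matters in (3) is that the exponents add up to $3/2$ for every $z_u$. The proof is in Appendix B.

**Corollary 1 (Several nodes).** Let $v_1,\dots,v_m$ be nodes with disjoint subtrees. Let $\mathcal A_j$ be determined by $E_{v_j}$ and have probability at most $\pi\le1$. Then $\mathbb P(\bigcap_j\mathcal A_j)\le\pi^{\gamma_m}$, where $\gamma_m=2-2^{1-m}$.

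*Proof.* Use induction on $m$. The children of the lowest common ancestor split the nodes into groups of sizes $a,b\ge1$, and (3) gives the exponent $(1-s)\gamma_a+(1/2+s)\gamma_b$. This is affine in $s$, so it suffices to check $s=0$ and $s=1/2$. Up to exchanging $a$ and $b$, both cases follow from
$$\gamma_a+\gamma_b/2-\gamma_{a+b}=(1-2^{1-a})(1-2^{-b})\ge0 .\qquad∎$$

Next, we show that distant nodes are almost independent. A step from $u$ to $u1$ squares $z_u$, and a step from $u$ to $u0$ squares $1-z_u$. Call the step *$\tau$-mixing* if the number being squared is at most $1-\tau$. Useful steps are $\tau$-mixing.

Put $\lambda_v=\min\{z_v,1-z_v\}$. This quantity at most doubles in one step, so every ancestor $v$ of a relevant leaf has $\lambda_v\ge N^{-A-1}$.

**Lemma 4 (Decoupling).** For fixed $A$ and $\tau$, there is a positive integer $g=O(\log n)$ such that the following holds for large $n$. Let $v,w$ be siblings, and let $y$ be a descendant of $v$ with $\lambda_y\ge N^{-A-1}$. Suppose that the path from $v$ to $y$ has at least $g$ $\tau$-mixing steps. Then, for every event $\mathcal B$ determined by $E_y$,
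$$\|\mathbb P(\mathcal B\mid E_w)-\mathbb P(\mathcal B)\|_2\le n^{-2}\mathbb P(\mathcal B)+2^{-n^2}.\tag{4}$$
Hence, for every event $\mathcal A$ determined by $E_w$,
$$\mathbb P(\mathcal A\cap\mathcal B)\le2\,\mathbb P(\mathcal A)^{1/2}\,\mathbb P(\mathcal B)+2^{-n^2}.\tag{5}$$

**Lemma 5 (Clusters of erasures).** Let $\delta$ be a polynomial threshold, let $2^k$ have exponent $\kappa$, and fix $A$ and $\eta>0$. There is a constant $m$ such that, for large $n$ and every set $\Gamma$ of relevant information leaves,
$$\mathbb P(\text{more than }k\text{ leaves of }\Gamma\text{ are erased})\le|\Gamma|^mN^\eta\delta^\kappa .$$

These two lemmas are proved in Appendices C and D. For fixed $k$, Lemma 5 is just Corollary 1 and a union bound, since $\gamma_{k+1}=2-1/L$.

### D. Resolution Step: Elimination of Wrong Paths

**Lemma 6 (Resolution).** Fix $A$, $\tau$, and $\alpha>0$, and let $k\le n^{1/4}$. The following holds for large $n$, uniformly in $v$ and $i$. Suppose that $\mathbb P(\nu_w>0)\le N^{-\alpha}$ for every proper descendant $w$ of $v$. Let $i$ be a relevant leaf below $v$ that is not $v$-special. Then,
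$$\mathbb P\bigl(i\in{\rm Lead}(v),\ \nu_w\le k\text{ for all proper descendants }w\text{ of }v\bigr)\le2^{-n^{1.4}}.$$

*Proof.* For $y$ on the path from $v$ to $i$, let $\mathcal S_y$ be the event in the statement with $y$ in place of $v$. It is determined by $E_y$. By Lemma 1(i), these events increase as $y$ moves down the path.

*Choice of stages.* Among the upper half of the useful steps, keep every $(g+1)$-th one, and let $u_1,u_2,\dots$ be their starting nodes. There are $\Omega(n/\log n)$ of them. As the path has length at most $n$, at least half of the pairs $(u_j,u_{j+1})$ are at distance $O(\log n)$. Fix such a pair $(u,y)$, and set $t=\lceil\sqrt n\rceil$.

A run of consecutive 0-steps contains only $O(1)$ useful steps. Hence, the path has $\Omega(n)$ 1-steps below $y$. The weight of a vector $e$ is at least that of $e^0$, and it is twice that of $e^1$ when $e^0=0$. Therefore, every vector of $U_y$ with leading leaf $i$ has weight $2^{\Omega(n)}\ge t$. Call the first $t$ points of its support its *mark*.

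For a set $T$ of $t$ coordinates of $y$, let $\mathcal B_T$ be the event that $\mathcal S_y$ holds, $\nu_y\le k$, and $T$ is the mark of such a vector. Then,
$$\sum_T\mathbb P(\mathcal B_T)\le2^k\,\mathbb P(\mathcal S_y).$$

*The sibling code checks the mark.* The nodes $u0$ and $u1$ have the same coordinates. A *lift* of $T$ is a set of $t$ of these coordinates, with one ending in each word of $T$. There are $2^{O(t\log n)}=N^{o(1)}$ lifts.

Call a lift $T'$ *checked* if no nonzero word of $\mathcal C_{u1}$ is supported in $E_{u1}\cup T'$. Since $z_{u1}\ge\tau^2$,
$$\mathbb P(T'\text{ is not checked})=\mathbb P(\nu_{u1}>0\mid T'\subseteq E_{u1})\le\tau^{-2t}N^{-\alpha}.$$
Thus, the event $\mathcal A_T$ that some lift of $T$ is not checked has probability at most $N^{-\alpha/2}$. It is determined by $E_{u1}$, and the path from $u0$ to $y$ has $g$ useful steps. By (5),
$$\sum_T\mathbb P(\mathcal A_T\cap\mathcal B_T)\le2^{k+1}N^{-\alpha/4}\,\mathbb P(\mathcal S_y)+N^t2^{-n^2}.\tag{6}$$

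*A checked vector rarely survives.* Condition on a value of $E_{u0}$ for which $\mathcal S_{u0}$ holds and $\nu_{u0}\le k$. Both properties are necessary for $\mathcal S_u$. There are at most $2^k$ vectors $f\in U_{u0}$ with leading leaf $i$. For each of them, fix a lift $T_f\subseteq\operatorname{supp}f$ of the mark of its image at $y$. Such a lift exists because the entry of the image at $p$ is a sum of entries of $f$ at coordinates ending in $p$.

We bound the probability that $T_f$ is checked and $f=e^0$ for some $e\in U_u$. Condition also on $E_{u1}$. For $p\in E_{u0}\setminus E_{u1}$, exactly one of $0p,1p$ lies in $E_u$. Let $\xi_p$ be the indicator that this is $1p$. The $\xi_p$ are independent fair bits.

If $e\in U_u$ and $e^0=f$, then the codeword $e^1\in\mathcal C_{u1}$ vanishes outside $E_{u0}$ and satisfies
$$e^1(p)=\xi_pf(p)\qquad\text{for }p\in E_{u0}\setminus E_{u1}.$$
Suppose that two different values of $\xi$ agree outside $T_f$ and both admit such an $e$. The difference of the two words $e^1$ is then a nonzero codeword supported in $E_{u1}\cup T_f$. So, if $T_f$ is checked, $e$ exists with probability at most $2^{-|T_f\setminus E_{u1}|}$.

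Given $E_{u0}$, its points lie in $E_{u1}$ independently with probability $z_u/(2-z_u)$. The average of the last bound over $E_{u1}$ is therefore $(2-z_u)^{-t}\le(1+\tau)^{-t}$.

*Iteration.* On $\mathcal S_u$, some $f$ as above equals $e^0$ with $e\in U_u$. Either $T_f$ is checked, or one of the events in (6) occurs. Consequently,
$$\mathbb P(\mathcal S_u)\le2^k\bigl((1+\tau)^{-t}+2N^{-\alpha/4}\bigr)\mathbb P(\mathcal S_y)+N^t2^{-n^2}\le2^{-\Omega(\sqrt n)}\,\mathbb P(\mathcal S_y)+2^{-n^2/2}.$$
Applying this to $\Omega(n/\log n)$ pairs gives $\mathbb P(\mathcal S_v)\le2^{-\Omega(n^{3/2}/\log n)}$. ∎

### E. Proof of Theorem 1: Upper Bound

Let $\Sigma(v)$ be the set of $v$-special information leaves. Call $v$ *clean* if ${\rm Lead}(v)\subseteq\Sigma(v)$.

**Lemma 7 (All nodes are clean).** Let $\delta$ be a polynomial threshold and let $L=2^k$ have exponent $\kappa$. Fix $\eta>0$, set $A=1+a_2\kappa$, and fix any sufficiently small $\tau$. Suppose that $n$ is large and $M\delta^\kappa\le N^{-2\eta}$. Then, with probability at least $1-N^\eta M\delta^\kappa$, all nodes are clean and the list does not overflow.

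*Proof.* For a relevant leaf $i$, let $\Gamma(i)$ be the union of the sets $\Sigma(v)$ over the nodes on the path from the root to $i$ and their siblings. By Lemma 2(iii), $|\Gamma(i)|\le(2n+1)N^\theta$.

Let $\mathcal G$ be the event that no leaf with $z_i<N^{-A}$ is erased and no $\Gamma(i)$ has more than $k$ erased leaves. By Lemmas 2(iv) and 5,
$$\mathbb P(\mathcal G^c)\le N^{1-A}+MN^{m\theta+\eta/2+o(1)}\delta^\kappa\le\tfrac12N^\eta M\delta^\kappa .$$
Here $m$ does not depend on $\tau$, and we take $\tau$ so small that $m\theta\le\eta/4$ and $\theta\le a_1/2$. On $\mathcal G$, every leading leaf is relevant, and every clean node has $\nu_v\le k$.

We show by induction on the height of $v$ that
$$\mathbb P(\mathcal G,\ v\text{ is not clean, all its proper descendants are clean})\le N2^{-n^{1.4}}.\tag{7}$$
Suppose that (7) holds for all proper descendants of $v$, and let $w$ be one of them. If $w$ is not clean, then its subtree contains a lowest node that is not clean. If $w$ is clean and $\nu_w>0$, then some leaf of $\Sigma(w)$ is erased. Hence,
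$$\mathbb P(\nu_w>0)\le\mathbb P(\mathcal G^c)+2N^22^{-n^{1.4}}+N^\theta\delta\le N^{-\alpha},$$
with $\alpha=\min\{\eta,a_1\}/3$. Lemma 6 and a union bound over the leaves now give (7) for $v$.

Summing (7) over the nodes shows that, with the stated probability, $\mathcal G$ holds and all nodes are clean. In that case, an overflow would produce more than $k$ erased leaves in some $\Gamma(i)$, by Lemma 1. This is excluded on $\mathcal G$. ∎

Lemma 7 gives $P_e^{\rm SCL}\le N^{2\eta}\min\{1,M\delta^\kappa\}$ when $M\delta^\kappa\le N^{-2\eta}$. Otherwise, the same inequality is trivial. Since $\eta$ is arbitrary, the upper bound in (1) follows.

## IV. Proof of the Lower Bound and of the Exchange Rate

### A. Many Short Reed–Muller Codes

The number $2-2^{-k}$ is the ratio between the $(k+1)$-th generalized Hamming weight of a first-order Reed–Muller code and its minimum distance [11]. We locate many such codes in the tree, with almost independent erasures.

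**Lemma 8 (Local overflows).** Let $\delta$ be a polynomial threshold, let $2^k$ have exponent $\kappa$, and fix $\eta>0$. For large $n$, there are distinct nodes $v$ of equal height and events $\mathcal B_v\subseteq\{\nu_v>k\}$ such that $X=\sum_v\mathbf 1_{\mathcal B_v}$ satisfies
$$\mathbb EX\ge N^{-\eta}M\delta^\kappa,\qquad\operatorname{Var}X\le2\,\mathbb EX+\frac4n(\mathbb EX)^2 .$$

*Proof.* In case (a) of Definition 2, set $r=1$ and $h=k+1$. In case (b), set $h=\lfloor\frac12\log n\rfloor$. Let $\zeta=2^{-r}\delta^{2^{r-h}}$.

*The events.* Suppose that $v$ has height $h$ and $z_v\le\zeta$. A leaf reached from $v$ with at most $r$ 0-steps has erasure probability at most $(2^rz_v)^{2^{h-r}}\le\delta$. Hence, $\dim\mathcal C_v\ge\sum_{j\le r}\binom hj$.

In case (a), this dimension is at least $k+2$, and we let $\mathcal B_v$ be the event that the first $2^h-1$ coordinates lie in $E_v$. In case (b), it exceeds $k$, and we let $\mathcal B_v$ be the event that all $2^h$ coordinates lie in $E_v$. In both cases, $\mathcal B_v$ implies $\nu_v>k$.

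At $z_v=\zeta$, the probability of $\mathcal B_v$ is $N^{-o(1)}\delta^\kappa$. Therefore, for a small enough constant $\beta\in(0,1)$, we have $\mathbb P(\mathcal B_v)\ge N^{-\eta/2}\delta^\kappa$ whenever
$$x^*\le\log(1/z_v)\le(1+\beta)^2x^*,\qquad x^*=\log(1/\zeta).\tag{8}$$
Note that $x^*=\Omega(\sqrt n)$ and $x^*=O(n)$.

*The nodes.* There is $\ell=O(\log n)$ such that any $z\in[1/4,3/4]$ can be steered into the range (8) in exactly $\ell$ steps. To see this, write $x=\log(1/z)$.

First take $O(1)$ 1-steps, until $x\ge4/\beta$. Subsequent 0-steps lower $x$ by between $1/2$ and 1 each. Until $x$ has been halved, consecutive values have ratio at most $1+\beta$. One of these $O(1)$ values, multiplied by a power of two, therefore lies in $[(1+\beta)x^*,(1+\beta)^2x^*]$. Stop at this value and perform the multiplication by $O(\log n)$ 1-steps. Finally, pad the path with 0-steps, which lower $x$ by $O(\log n)=o(x^*)$ in total.

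Take $g$ from Lemma 4 with $\tau=1/4$, and let $j_0=n-h-\ell-g$. By Lemma 2(i), at least $MN^{-o(1)}$ nodes at depth $j_0$ have $z\in[1/4,3/4]$. A node with $z$ in this interval always has a child with $z$ in it. From each of these nodes, take $g$ steps inside the interval, and then steer into (8). The end nodes form our family, and the bound on $\mathbb EX$ follows.

*The variance.* Let $X_u$ be the part of the sum below $u$. The $g$ steps inside the interval are mixing, and $2^{-n^2}\le n^{-2}\mathbb P(\mathcal B_v)$. For $|u|<j_0$, inequality (4) thus gives
$$\|\mathbb E[X_{u0}\mid E_{u1}]-\mathbb EX_{u0}\|_2\le2n^{-2}\,\mathbb EX_{u0}.$$
By the Cauchy–Schwarz inequality,
$$2\operatorname{Cov}(X_{u0},X_{u1})\le2n^{-2}\bigl(\operatorname{Var}X_{u1}+(\mathbb EX_{u0})^2\bigr).$$
Hence, $W_j=\sum_{|u|=j}\operatorname{Var}X_u$ satisfies $W_j\le(1+2n^{-2})W_{j+1}+2n^{-2}(\mathbb EX)^2$. Since $W_{j_0}\le\mathbb EX$, the bound on $W_0=\operatorname{Var}X$ follows. ∎

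### B. Proof of Theorem 1: Lower Bound

By Lemmas 1(ii) and 8,
$$P_e^{\rm SCL}\ge\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb E[X^2]}\ge\frac14\min\{1,\mathbb EX\}.$$
As $\eta$ is arbitrary, this gives the lower bound in (1). If $M\delta^\kappa$ grows polynomially, we can arrange that $\mathbb EX\to\infty$, and the ratio above tends to 1. This completes the proof of Theorem 1. ∎

### C. Proof of Theorem 2

We may assume that $\eta<\min\{1/\kappa,1-1/\kappa\}$. The thresholds $\delta_\pm=M^{-1/\kappa\pm\eta/2}$ are polynomial. By Theorem 1, the SCL error probability tends to 0 at rate $R(\delta_-)$ and to 1 at rate $R(\delta_+)$. Hence, $R(\delta_-)\le R_L\le R(\delta_+)$ for large $N$. Lemma 2(iv) then gives $N(C-R_L)=MN^{o(1)}$.

At rate $R(\delta_+)$, the expected number of erased information leaves is at most $1+MN^{o(1)}\delta_+$, by Lemma 2(iv) with $A=1$. Markov's inequality gives the limit 0.

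At rate $R(\delta_-)$, apply Lemma 8 with $k=0$. By Lemma 1(i), the number of erased information leaves is at least $X$. We can arrange that $\mathbb EX\ge M^{1-1/\kappa-3\eta/4}$, and Chebyshev's inequality gives the limit 1. ∎

## V. Further Results for MAP Decoding and the Gap to Capacity

### A. MAP Error Probability

**Theorem 3 (Upper bound - MAP decoding).** Let $\delta$ be a polynomial threshold and let $L$ have exponent $\kappa$. Then,
$$P_e^{\rm MAP}(N,R(\delta),\varepsilon,L)\le N^{o(1)}\delta^\kappa .$$
In particular, the MAP error probability without a list is at most $N^{o(1)}\delta$.

*Proof.* Choose an integer $r$ with $2^r\ge\kappa+3/a_1$, so that $M\delta^{2^r}\le N^{-2}\delta^\kappa$. Apply Lemma 7 with $\eta=1/2$ to an auxiliary list size of exponent $2^r$. Outside an event of probability at most $\delta^\kappa$, the root is clean. In that case, $\nu_\emptyset>k$ requires more than $k$ erased leaves in $\Sigma(\emptyset)$.

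By Lemmas 2(iii) and 5, for every $\eta'>0$ this has probability at most $N^{m\theta+\eta'}\delta^\kappa$. Let $\tau\to0$ and then $\eta'\to0$. ∎

Thus, asking the SCL decoder to end with a single codeword adds at most $N^{o(1)}\delta$ to its error probability.

### B. Gap to Capacity

Recall that $R_1$ is the largest rate at which SC decoding has error probability at most $P_e$.

**Theorem 4 (Gap to capacity - growing list).** Suppose that $\log L/(\log\log N)^r\to\infty$ for every $r$. Then there are rates $R<C$ with
$$\frac{C-R}{C-R_1}\to0$$
such that, with probability tending to 1, the list of size $L$ does not overflow and ends with the transmitted codeword alone.

For instance, one can take $\log L=\lceil\sqrt{\log N}\rceil$. The decoding complexity $O(LN\log N)$ of [5] is then $N^{1+o(1)}$.

*Proof.* The definition of $G_j$ gives
$$G_{j+1}(\delta)=G_j(\sqrt\delta)+G_j(1-\sqrt{1-\delta}).\tag{9}$$
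Set $\delta=M^{-1/2}$. By Theorem 1, SC decoding at rate $R(\delta)$ fails with probability tending to 1. Hence, $N(C-R_1)\ge G_n(\delta)$ for large $N$.

Fix a small constant $\delta_0\le1/c^2$, with $c$ as in Lemma 2. Starting from $\delta$, expand (9) repeatedly. Stop a branch when its threshold first reaches or exceeds $\delta_0$, and cut off all remaining branches after $n$ steps.

Along a branch, the logarithm of the inverse threshold starts below $n$ and grows by at most 1 per step. Each square root lowers it by at least $\frac12\log(1/\delta_0)$. Thus, a branch has at most $4n/\log(1/\delta_0)$ square roots. If $\delta_0$ is small enough, at most $\sqrt N$ branches are cut off. For every fixed $l\ge0$, it follows that
$$\Bigl|G_{n+l}(\delta)-\sum_bG_{n+l-|b|}(\delta_b)\Bigr|\le2^l\sqrt N .\tag{10}$$
The sum runs over the stopped branches $b$, with lengths $|b|$ and final thresholds $\delta_b\in[\delta_0,\sqrt{\delta_0}]$. These branches do not depend on $l$.

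By Lemma 2(i) and (ii), each term in the sum is at most $(2c/\delta_0)3^{l/2}$ times its value at $l=0$. Moreover, $G_n(\delta)\ge M/2\gg\sqrt N$. So (10) gives $G_{n+l}(\delta)\le c'3^{l/2}G_n(\delta)$ for large $N$, with $c'$ independent of $l$.

On the other hand, $G_j$ is nonincreasing in its argument, so (9) gives $G_{n+l}(\delta)\ge2^lG_n(\delta^{2^{-l}})$. The rate $R=R(\delta^{2^{-l}})$ therefore satisfies
$$0<C-R\le c'(3/4)^{l/2}(C-R_1).$$

At this rate, a list of exponent $2^{l+2}$ overflows with probability $M^{-1+o(1)}$, by Theorem 1. Our list is eventually larger than such a list. By Theorem 3, the final list has one element with probability tending to 1. Letting $l$ grow slowly enough with $N$ completes the proof. ∎

## VI. Concluding Remarks

For polar codes on the BEC close to capacity, the two decoders fail for different reasons. The genie-aided decoder fails when the total number of erased information bits is too large. Up to a factor $N^{o(1)}$, the failures of the list decoder are accounted for by single short Reed–Muller components in which too many symbols are erased. This is why a fixed list is worth polynomially many helps.

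The results are asymptotic, and the factors $N^{o(1)}$ have not been optimized. When $\log L$ is exactly of order $(\log\log N)^r$, monotonicity only places the exponent between $2^r$ and $2^{r+1}$. We do not claim that Theorem 3 is tight. The exchange rate for channels other than the BEC remains open.

## Appendix

### A. Proof of Lemma 2

(i) The children of a word with parameter $z$ contribute $2z(1-z)(1-z(1-z))$ to $M_{j+1}$. This gives $\frac32M_j\le M_{j+1}\le2M_j$.

Consider the standard potential $Q_j=\sum_{|v|=j}\sqrt{z_v(1-z_v)}$, see [3]. Passing to the children multiplies the term of a word by
$$\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}.$$
This factor is at most $\sqrt3$, and it tends to $\sqrt2$ as $z$ tends to 0 or 1. Hence, $Q_{j+1}\le1.45\,Q_j+O(M_j)$. Since $M_{j+1}\ge1.5\,M_j$, the ratio $Q_j/M_j$ is bounded, say by $c_1$. Therefore,
$$M_{j+l}\le Q_{j+l}\le c_13^{l/2}M_j .$$

The words with $\sqrt{z(1-z)}\le1/(2c_1)$ contribute at most $M_j/2$ to $M_j$. So at least $M_j$ words of length $j$ have $\sqrt{z(1-z)}>1/(2c_1)$. From each of them, take a 0-step when $z\le1/2$ and a 1-step otherwise. After a bounded number of steps, $z$ enters $[1/4,3/4]$ and stays there. Together with $M_{j+1}\le2M_j$, this proves (i).

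(ii) Since $\sum_{|v|=j}(1-z_v)=2^jC$,
$$G_j(\delta)=\sum_{z_v>\delta}(1-z_v)-\sum_{z_v\le\delta}z_v .\tag{11}$$
This is at most $M_j/\delta$. For $\delta\le1/2$, it is at least $M_j-2\sum_{z_v\le\delta}z_v\ge M_j-2\sqrt{2\delta}\,Q_j$. The last expression is at least $M_j/2$ when $\delta$ is small.

(iii) Let the *default* step be 0 when $z<\tau$, and 1 otherwise. A path from $v$ is determined by the times at which it departs from the default. For a special leaf, the departures are of three kinds.

- There are fewer than $\tau n$ useful steps.
- A 1-step at $z<\tau$ raises $\log(1/z)$ by at least $\log(1/\tau)$. This quantity starts nonnegative, drops by at most 1 per step, and ends at or below $An$. So there are at most $(A+1)n/\log(1/\tau)$ such steps.
- The same argument for $\log(1/(1-z))$ shows that there are at most $2n/\log(1/\tau)$ 0-steps at $z>1-\tau$.

The total is at most $\alpha n$, where $\alpha=\tau+(A+3)/\log(1/\tau)$. For $\alpha\le1/2$, the number of paths is at most $\sum_{j\le\alpha n}\binom nj\le N^{h_2(\alpha)}$, where $h_2$ is the binary entropy function.

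(iv) Take $\tau$ so small that the root is central. A relevant leaf is then $v$-special for the last central node $v$ on its path. There are at most $2(n+1)M/\tau$ central nodes. Applying (iii) and letting $\tau\to0$ gives the first claim.

For the second claim, take $A\ge a_2$. By (11), $G_n(\delta)$ is at most $2M$ plus the number of relevant leaves. The lower bound is in (ii). ∎

### B. Proof of Lemma 3

Write $z=z_u$, $q=1/s$, and $p=1/(1/2+s)$, so that $1<p<2<q$. Let $X_0$ and $X_1$ indicate that a given coordinate lies in $E_{u0}$ and $E_{u1}$. These pairs are independent across coordinates. It suffices to show that, for $f\ge0$,
$$\|\mathbb E[f(X_1)\mid X_0]\|_q\le\|f(X_1)\|_p .\tag{12}$$
Indeed, since $p\le q$, this inequality extends to product spaces by the usual application of Minkowski's inequality [10], [12]. Hölder's inequality then gives (3).

By homogeneity and continuity, assume that $z\ne1/2$, $f(0)=1$, and $f(1)=1+x$ with $x>-1$. Put $\beta=z/(2-z)$. Then (12) says that
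$$\phi(x)=\frac1p\ln\bigl(1-z^2+z^2(1+x)^p\bigr)-\frac1q\ln\bigl((1-z)^2+z(2-z)(1+\beta x)^q\bigr)\ge0 .$$
Clearly, $\phi(0)=\phi'(0)=0$.

There is a second double zero. Let $\omega=(1-z)/z$. The definition of $s$ gives
$$2(1-z)=\omega^{2/q},\qquad 2(1-z)^2/z=\omega^{2/p}.$$
Define $x_*\ne0$ by $1+x_*=2(1-z)^2/z$. Then $1+\beta x_*=2(1-z)$, so that
$$(1+x_*)^p=(1+\beta x_*)^q=\omega^2 .$$
At $x_*$, the arguments of the two logarithms are $\omega^{2/q}$ and $\omega^{2/p}$. Hence, $\phi(x_*)=0$. The derivatives of the two terms both equal $z^2\omega^{2-2/p-2/q}$ there, so $\phi'(x_*)=0$.

A direct calculation shows that $\phi'$ has the sign of
$$\psi(x)=(1-z)^2(1+\beta x)^{1-q}+2z(1-z)-(1-z^2)(1+x)^{1-p}.$$
The equation $\psi'(x)=0$ prescribes the value of $(1+x)^p(1+\beta x)^{-q}$. The logarithmic derivative of this function vanishes at most once. So $\psi'$ has at most two zeros.

By Rolle's theorem, $\psi$ has a zero strictly between its zeros $0$ and $x_*$. It follows that $\psi$ has exactly three zeros, and that they are simple. Since $\psi(x)\to2z(1-z)>0$ as $x\to\infty$, the successive signs of $\phi'$ are $-,+,-,+$. Thus, the minimum of $\phi$ is attained at $0$ or $x_*$, and it equals 0. ∎

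### C. Proof of Lemma 4

The first part of the argument adapts the correlation recursion of [9].

Let $u$ be a node on the path from $v$ to $y$. For a coordinate $p$ of $u$, let $X_p$ indicate that $p\in E_u$, and let $Y_p$ be the restriction of $E_w$ to the coordinates ending in $p$. The pairs $(X_p,Y_p)$ are independent and identically distributed. Define
$$\sigma_u=\frac{\operatorname{Var}\mathbb E[X_p\mid Y_p]}{\operatorname{Var}X_p}.$$
If the parent of $v$ has parameter $z$, then $\sigma_v=z(1-z)/(2+z(1-z))\le1/9$.

In one step, either $\mathbb E[X_p\mid Y_p]$ or its complement is replaced by a product of two independent copies. Comparing second moments shows that a step which squares $x\in\{z_u,1-z_u\}$ multiplies $\sigma_u$ by
$$\frac{2x+\sigma_u(1-x)}{1+x}.$$
This factor is at most 1, and it is at most $1-\tau/3$ for a mixing step.

We claim that some node on the path has $\sigma_u\le n^{-9}\lambda_u$. Suppose instead that $\lambda_u<n^9\sigma_u$ throughout. After $O(\log n)$ mixing steps, $\sigma_u\le n^{-20}$, and from then on $\lambda_u<\tau$. Each further mixing step therefore has $x=\lambda_u$, and it multiplies $\sigma_u$ by at most
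$$2\lambda_u+\sigma_u\le3n^9\sigma_u\le\sigma_u^{1/2}.$$
After $O(\log n)$ more mixing steps, $\lambda_u<n^9\sigma_u<N^{-A-2}$. This contradicts $\lambda_y\ge N^{-A-1}$, and it proves the claim for a suitable $g=O(\log n)$.

At such a node $u$, write $\mathbf 1_{\mathcal B}=f(E_u)$, and let $\hat f(S)$ be the coefficients of $f$ in the orthonormal $z_u$-biased Fourier basis. The General Hypercontractivity Theorem [12, Ch. 10] implies that, for $q>2$,
$$\sum_S(\lambda_u/q)^{|S|}\hat f(S)^2\le\|f\|_{q/(q-1)}^2 .$$
Given $E_w$, the conditional expectations of the basis functions are orthogonal, with squared norms $\sigma_u^{|S|}$. Taking $q=n^3$, we obtain
$$\|\mathbb P(\mathcal B\mid E_w)-\mathbb P(\mathcal B)\|_2^2=\sum_{S\ne\emptyset}\sigma_u^{|S|}\hat f(S)^2\le n^{-6}\,\mathbb P(\mathcal B)^{2-2/q}.$$
Since $\pi^{1-1/q}\le2\pi+2^{1-q}$ for $\pi\in[0,1]$, this gives (4). The Cauchy–Schwarz inequality gives (5). ∎

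### D. Proof of Lemma 5

Only case (b) of Definition 2 remains. By a union bound, it suffices to show that every set $S$ of $k+1$ relevant information leaves has a subset of bounded size whose leaves are all erased with probability at most $N^\eta\delta^{2^r}$.

Set $J=2^{r+2}$. Choose $\tau'$ so small that, whenever a step is not $\tau'$-mixing, the child it leads to has exponent at least $2^{-1/J}$ in (3). Take $g$ from Lemma 4 for $\tau'$, and set $b=J(g+2)=O(\log n)$. A *branching* is a node with leaves of $S$ below both of its children.

*Case 1: some path from the root to a leaf of $S$ has at least $b$ branchings.* We will select $J$ of them, $u_1,\dots,u_J$, from top to bottom. For each $u_j$, pick a leaf of $S$ below the child that is off the path. Let $\mathcal F_j$ be the event that the leaves picked at $u_j,\dots,u_J$ are all erased, and let $\mathcal F_{J+1}$ be the sure event.

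If the path leaves at least $J$ branchings by steps that are not mixing, select $J$ of these. By (3),
$$\mathbb P(\mathcal F_j)\le\delta^{1/2}\,\mathbb P(\mathcal F_{j+1})^{2^{-1/J}}.$$
Otherwise, it leaves at least $J(g+1)$ branchings by mixing steps, and we select every $(g+1)$-th one. By (5),
$$\mathbb P(\mathcal F_j)\le2\delta^{1/2}\,\mathbb P(\mathcal F_{j+1})+2^{-n^2}.$$
In both situations, $\mathbb P(\mathcal F_1)\le\delta^{J/4}=\delta^{2^r}$ for large $n$.

*Case 2: every such path has fewer than $b$ branchings.* Fix an integer $d\ge2$. Let $S'\subseteq S$ have at least $d(b+2)\ell$ elements, where $\ell\ge1$ is an integer. Consider the lowest nodes whose subtrees contain at least $\ell$ elements of $S'$. Their subtrees are disjoint, and each contains fewer than $2\ell$ elements.

Every other element of $S'$ lies in a subtree with fewer than $\ell$ elements, attached at a branching on the path to one of these nodes. Each lowest node thus accounts for at most $(b+2)\ell$ elements, so there are at least $d$ such nodes.

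Corollary 1 and induction on $j$ now show that every subset of $S$ of size at least $d(d(b+2))^{j-1}$ contains $d^j$ leaves that are all erased with probability at most $\delta^{(\gamma_d)^j}$. Since $b=O(\log n)$ and $k/(\log n)^{r-1}\to\infty$, this applies to $S$ with $j=r$. Finally, choose $d$ so large that $(\gamma_d)^r\ge2^r-\eta/a_2$. ∎
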